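\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\img}{\mathit{img}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\net}{\mathit{net}}
\newcommand{\win}{\mathit{win}}

\title{Replacing a Random Dealer by Unconditional Fairness Constraints\\ under Memoryless Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the logic $ATLK^F_{po}$, unconditional fairness constraints can stand for a random environment, such as a dealer who shuffles cards. We show that this is always possible, in the sense that each memoryless uniform strategy enforces an ATL goal on all fair paths exactly when it enforces it with probability one, and we bound the cost. In a model with $n$ states, $n!$ constraints on state/action pairs are sufficient and sometimes necessary. If the agents outside the coalition have no choices, one constraint suffices after adding a hidden deterministic monitor with $O(n^8)$ states, which performs inductive counting along the play. With an opponent, the least size of a monitor (states plus constraints) is $2^{\Theta(n)}$ in the worst case, and at least $2^{n^\varepsilon}$ for some models in which all choices are binary. These bounds come from a characterisation of monitor size by monotone networks.
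\end{abstract}

\section{Introduction}

Fairness is a common way of reasoning about chance without probabilities. Busard, Pecheur, Qu and Raimondi combine it with strategies in $ATLK^F_{po}$~\cite{BPQR13,BPQR15}. There, agents follow memoryless uniform strategies, and a path counts only if it visits each of some given sets of states infinitely often. Such constraints are \emph{unconditional}.

The usual correspondences between fairness and probability one rely instead on \emph{conditional}, or strong, fairness~\cite{Pnueli83,DRS18,BMMSS}. For example, a finite-state policy reaches a target almost surely iff it reaches it on every path where each state/action pair that is played infinitely often produces each of its results infinitely often~\cite[Proposition~1]{ADR20}. Translating strong fairness into unconditional fairness is exponential in general~\cite{SV89}. Another approach removes probabilities by letting a player make some of the random choices~\cite{CJH03}; under partial observability, Chatterjee et al.\ give these choices to an additional, fully informed ally~\cite{CDNV14}. Closest to our work are the planners of Arons, Pnueli and Zuck~\cite{APZ03} and the patterns of Esparza, Gaiser and Kiefer~\cite{EGK12}. These are sequences of coin outcomes, chosen for a given program and goal, that are assumed to occur. We look for one unconditional assumption that is correct for all memoryless strategies and all ATL goals at once, and gives no agent a new choice. We know of no earlier study of this problem.

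The question comes from the card game that motivates~\cite{BPQR13}. A player is dealt hands until he wins a round. A malicious dealer can make him lose forever, but one constraint per hand makes the dealer behave like a random one, and the player then wins. This recipe is fragile. If the player may also leave the table, then leaving makes every path unfair, and he achieves every goal vacuously. Sometimes no constraints on the given states work at all. Take a state $s$ in which the player can \emph{wait}, and remain in $s$, or \emph{draw}, and either win or remain in $s$. Waiting forever must lose, so the state sequence $s^\omega$ must be fair; but then drawing forever loses too. Can a random dealer always be replaced by a fair one, and how much has to be added to the model?

We add a \emph{monitor}: a finite automaton, hidden from the agents, that watches the play and carries the constraints. Its size is its number of states plus its number of constraints. For memoryless strategies and models with $n$ states we prove the following.
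\begin{itemize}
\item It is enough to remember the last state/action pair. The number of constraints then needed is exactly $n!$ in the worst case, for $n\ge2$ (Theorem~\ref{thm:moves}).
\item If the agents outside the coalition have no choices, a deterministic monitor with $O(n^8)$ states and one constraint is enough (Theorem~\ref{thm:counting}).
\item In general, the least size of a monitor is determined, up to a polynomial in this size and $n$, by the monotone network complexity of detecting traps (Theorem~\ref{thm:net}). With one opponent it is $2^{\Theta(n)}$ in the worst case, and can be at least $2^{n^\varepsilon}$ even when all choices are binary (Theorem~\ref{thm:opponent}). No complexity assumption is used.
\end{itemize}
The restriction on memory is essential: for strategies with $m$ private memory states, a three-state model already requires monitors of size exponential in $m$ (Theorem~\ref{thm:memory}).

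Section~\ref{sec:models} defines the two dealers. Section~\ref{sec:constructions} gives a basic construction and an improved one, Section~\ref{sec:opponents} treats opponents and memory, and Section~\ref{sec:conclusion} concludes.

\section{Models and Semantics}\label{sec:models}

\paragraph{Arenas and notation}
An \emph{arena} $M=\langle Ag,S,Act,T,I,\{\sim_i\},V\rangle$ is a finite model of~\cite{BPQR13} without fairness constraints. A state in $S$ is a tuple of local states, one for each agent in $Ag$, and $s\sim_i s'$ iff $s$ and $s'$ have the same local state for $i$. A joint action in $Act$ is a tuple of actions, $T\subseteq S\times Act\times S$ is the transition relation, $I$ is the set of initial states and $V$ is the valuation. We write $n=|S|$ and $\img(s,a)=\{s'\mid (s,a,s')\in T\}$. In each state, each agent has a nonempty set of enabled actions that depends only on its local state, and $\img(s,a)\neq\emptyset$ iff all components of $a$ are enabled in $s$. Such a pair $(s,a)$ is a \emph{move at $s$}, and $\img(s,a)$ is its \emph{image}. The next state is chosen in the image by the \emph{dealer}.

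A \emph{strategy} $\sigma$ of a coalition $\Gamma\subseteq Ag$ gives each member an enabled action for each of its local states. Thus strategies are memoryless and uniform, except in Theorem~\ref{thm:memory}. We write $\sigma(s)$ for the tuple of actions chosen in $s$. The strategy \emph{permits} a move $(s,a)$ if $a$ completes $\sigma(s)$, written $\sigma(s)\sqsubseteq a$. Its \emph{outcomes} are the infinite paths that use only permitted moves. The empty coalition has one strategy, which permits every move. We say that $\Gamma$ \emph{plays alone} if every other agent has exactly one enabled action in every state.

A \emph{goal} is a path property $XP$, $P\,U\,P'$ or $P\,W\,P'$ (next, until, weak until) with $P,P'\subseteq S$. This includes $GP=P\,W\,\emptyset$ and $\Diamond P=S\,U\,P$. The set of states that a path $\pi$ visits infinitely often is $\Inf(\pi)$.

A nonempty set $C$ of moves is \emph{closed} if $C$ contains a move at every state in the image of any of its moves. A \emph{trap} of $\sigma$ is a nonempty set $R\subseteq S$ such that $\sigma$ permits, at every state of $R$, some move whose image lies in $R$. The states of a closed set of permitted moves form a trap.

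\paragraph{The random dealer}
Give each move a probability distribution whose support is its image; the values will not matter. A \emph{response} to $\sigma$ chooses a permitted move after each finite path, possibly at random. It describes the agents outside $\Gamma$, who are unrestricted. We say that $\sigma$ \emph{enforces $\psi$ almost surely from $s$} if, against every response, the path from $s$ satisfies $\psi$ with probability one.

Almost surely, a move that is played infinitely often produces each state of its image infinitely often. This gives the following standard fact about end components~\cite{deAlfaro97}.

\begin{lemma}\label{lem:ec}
For every strategy $\sigma$, response and starting state, with probability one the moves played infinitely often form a closed set, and $\Inf(\pi)$ is a trap of $\sigma$.
\end{lemma}

\paragraph{The fair dealer}
A \emph{monitor} is a triple $D=\langle Q,\delta,F\rangle$, where $Q$ is a finite nonempty set, $\delta:Q\times T\to 2^Q\setminus\{\emptyset\}$, and $F\subseteq 2^Q$ is a set of constraints. Its \emph{size} is $|Q|+|F|$. It is \emph{deterministic} if all values of $\delta$ are singletons. A path of $M$ is \emph{accepted from $q$} if some run of $D$ on it from $q$ visits every $f\in F$ infinitely often.

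The product $M\otimes D$ is a model of $ATLK^F_{po}$. It has one more agent, with local states $Q$ and a single action, which we omit from the notation. There is a transition $(s,q)\xrightarrow{a}(s',q')$ iff $(s,a,s')\in T$ and $q'\in\delta(q,(s,a,s'))$. The initial states are $I\times Q$, the valuation is inherited from $M$, and the fairness constraints are the sets $S\times f$ for $f\in F$. The original agents keep their local states, and hence their strategies. The fair paths from $(s,q)$ project onto the paths from $s$ that are accepted from $q$.

We call $D$ \emph{faithful for $\Gamma$} if, for all strategies $\sigma$ of $\Gamma$, goals $\psi$, and states $s\in S$ and $q\in Q$, the following are equivalent:
\begin{itemize}
\item $\sigma$ enforces $\psi$ almost surely from $s$;
\item every outcome of $\sigma$ from $s$ that is accepted from $q$ satisfies $\psi$.
\end{itemize}
Taking $\psi=X\emptyset$ shows that every strategy then has an accepted outcome from every $s$ and $q$, so that no strategy wins vacuously. All our constructions use the same criterion.

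\begin{lemma}\label{lem:criterion}
A monitor is faithful for $\Gamma$ if, for every strategy $\sigma$ of $\Gamma$ and all $s$ and $q$,
\begin{enumerate}
\item[(a)] for every outcome $\pi$ from $s$ that is accepted from $q$, the set $\Inf(\pi)$ contains a trap of $\sigma$; and
\item[(b)] against every response, the outcome from $s$ is accepted from $q$ with probability one.
\end{enumerate}
\end{lemma}

\begin{proof}
If all accepted outcomes satisfy $\psi$, then $\psi$ holds almost surely by (b). Conversely, let an accepted outcome $\pi$ violate $\psi$. If a finite prefix of $\pi$ witnesses the violation, a response that repeats the moves of this prefix violates $\psi$ with positive probability. Otherwise $\psi=P\,U\,P'$ and $\pi$ never visits $P'$. By (a) there is a trap $R\subseteq\Inf(\pi)$. Consider a response that repeats the moves of $\pi$ up to its first visit to $R$, and then plays moves with image in $R$. It avoids $P'$ forever with positive probability.
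\end{proof}

\paragraph{Semantics}
In $ATLK^F_{po}$, $s\models^F_{po}\langle\Gamma\rangle\psi$ iff there is a strategy of $\Gamma$ whose fair outcomes from all $s'\sim_\Gamma s$ satisfy $\psi$. The CTL quantifiers range over fair paths, and the knowledge operators over fair reachable states.

We define the almost-sure semantics $\models^{as}$ on arenas in the same way. The formula $\langle\Gamma\rangle\psi$ holds in $s$ iff some strategy of $\Gamma$ enforces $\psi$ almost surely from all $s'\sim_\Gamma s$. The formula $A\psi$ holds in $s$ iff the strategy of the empty coalition enforces $\psi$ almost surely from $s$. The operators $[\Gamma]$ and $E$ are the duals, and knowledge ranges over reachable states. This is a qualitative, epistemic variant of probabilistic ATL with memoryless uniform strategies~\cite{BJMM23}.

\begin{proposition}\label{prop:logic}
Let $D$ be faithful for every coalition in a nonempty set $\mathcal G$. Let $\phi$ be a formula about the agents of $M$ whose strategic operators use only coalitions in $\mathcal G$, and which contains CTL operators only if $\emptyset\in\mathcal G$. Then, for all $s$ and $q$,
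\[
M\otimes D,(s,q)\models^F_{po}\phi\quad\text{iff}\quad M,s\models^{as}\phi .
\]
\end{proposition}

\begin{proof}
We use induction on $\phi$. Every state of the product is fair, as noted above. The reachable states of the product project onto those of $M$, because $\delta$ never blocks. The relations $\sim_i$ of the original agents ignore $Q$. These facts settle the knowledge operators. For $\langle\Gamma\rangle$ and $A$, the induction hypothesis turns the path formula into a goal over subsets of $S$, and faithfulness applies to each strategy and each starting state. The remaining cases are immediate.
\end{proof}

\section{Constructing a Fair Dealer}\label{sec:constructions}

\paragraph{Constraints on moves -- basic construction}
Consider the monitor whose state is the last move. Its constraints are sets of moves, and a path is accepted iff it plays a move from each of them infinitely often. For every linear order $<$ on $S$, let
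\[
f_<=\{(s,a)\text{ a move}\mid s\le s'\text{ for all }s'\in\img(s,a)\}.
\]
Intuitively, however the states are ranked, a random dealer cannot forever be offered a step downwards.

\begin{theorem}\label{thm:moves}
In every arena with $n$ states, the at most $n!$ constraints $f_<$ are faithful for all coalitions. For every $n\ge2$ there is an arena with $n$ states, one agent and $\binom n2$ actions in which every family of constraints on moves that is faithful for this agent has at least $n!$ members.
\end{theorem}

\begin{proof}
We first show that a set $Y$ of moves meets every $f_<$ iff it has a closed subset. If $C\subseteq Y$ is closed, then a move of $C$ at the $<$-least state of $C$ belongs to $f_<$. If $Y$ has no closed subset, we build an order from the bottom up. Let $R\neq\emptyset$ be the set of states not yet placed. Some $s\in R$ has no move in $Y$ with image in $R$, since otherwise such moves would form a closed set. Place $s$ next. Every move of $Y$ at $s$ then has a smaller state in its image. The resulting order satisfies $Y\cap f_<=\emptyset$.

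Hence a path is accepted iff the moves that it plays infinitely often include a closed set. This gives condition (a) of Lemma~\ref{lem:criterion}, and Lemma~\ref{lem:ec} gives condition (b).

For the lower bound, take one fully informed agent. Its actions are the two-element subsets $a\subseteq S$, all enabled everywhere, with $\img(s,a)=a$. For an order $s_1<\dots<s_n$, put
\[
Y_<=\{(s_j,\{s_{j-1},s_n\})\mid 2\le j\le n\}.
\]
A strategy that plays these moves enforces $\Diamond\{s_1\}$ almost surely. Its outcome $(s_ns_{n-1}\cdots s_2)^\omega$ avoids $s_1$, and must therefore be rejected. So a faithful family contains a constraint disjoint from $Y_<$.

It remains to show that no constraint serves two distinct orders $s_1<\dots<s_n$ and $s'_1<'\dots<'s'_n$. Let $i$ be the first index with $s_i\neq s'_i$, and let
\[
R=\{s_i,\dots,s_n\}=\{s'_i,\dots,s'_n\}.
\]
For $j>i$, the move of $Y_<$ at $s_j$ has its image in $R$. Moreover $s_i=s'_j$ for some $j>i$, so the move of $Y_{<'}$ at $s_i$ has its image in $R$. A strategy that plays these moves has an accepted outcome from $s_i$, and this outcome uses only moves of $Y_<\cup Y_{<'}$. Hence every constraint meets $Y_<\cup Y_{<'}$.
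\end{proof}

By Proposition~\ref{prop:logic}, these constraints make $\models^F_{po}$ agree with $\models^{as}$ on all formulae.

\paragraph{Improving the basic construction}
Suppose that $\Gamma$ plays alone, as the agent does in the lower bound above. A strategy then permits exactly one move at each state, and so defines a directed graph on $S$. By Lemma~\ref{lem:criterion}, the monitor should check that the play covers everything reachable from some state $r$ in this graph. A small monitor can store neither the strategy nor the set of visited states.

It can, however, count. Let $R_d$ be the set of states reachable from $r$ in exactly $d$ steps. If the monitor knows $|R_d|$, and sees that many distinct states occur $d$ steps after a visit to $r$, then it has seen all of $R_d$, together with the moves played there. It can use this to decide whether a given state is in $R_{d+1}$, and by repetition to compute $|R_{d+1}|$. This is the inductive counting of Immerman~\cite{Immerman88} and Szelepcs\'enyi~\cite{Szelepcsenyi88}. Their algorithm guesses paths. Ours waits for the dealer to produce them in the right order and starts again whenever he does not, much as random trials simulate nondeterminism in~\cite{Gill77}.

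We identify $S$ with $\{1,\dots,n\}$. The monitor $D_{count}$ runs Algorithm~\ref{algo:attempt} on the play, and starts a new attempt as soon as one succeeds or fails. Its single constraint requires infinitely many successes.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{The transitions of the play, read one at a time.}
\KwResult{Success or failure.}
\BlankLine
$r\gets$ the current state; $c\gets1$\;
\For{$d=0,\dots,n-1$}{
  $c'\gets0$\;
  \For{$v=1,\dots,n$}{
    $last\gets0$; $found\gets false$\;
    \For{$j=1,\dots,c$}{
      read $d$ transitions\;\label{line:out}
      read one more transition $u\xrightarrow{a}u'$\;
      \lIf{$u\le last$}{\Return failure}
      $last\gets u$\;
      \lIf{$v\in\img(u,a)$}{$found\gets true$}
      read at most $n-1$ transitions, stopping as soon as the current state is $r$\;
      \lIf{the current state is not $r$}{\Return failure}
    }
    \lIf{$found$}{$c'\gets c'+1$}
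  }
  $c\gets c'$\;
}
\Return success\;
\caption{One attempt of $D_{count}$}
\label{algo:attempt}
\end{algorithm}

\begin{theorem}\label{thm:counting}
In every arena with $n$ states, $D_{count}$ is a deterministic monitor with $O(n^8)$ states and one constraint. It is faithful for every coalition that plays alone.
\end{theorem}

\begin{proof}
\emph{Size.} Between two transitions, the monitor stores $r,c,c',d,v,last,j$ and a step counter, all in $\{0,\dots,n\}$. It also stores a constant amount of control information: the program position, $found$, and a bit telling whether the last transition completed a successful attempt. The constraint is the set of monitor states in which this bit is set. The current state need not be stored: $r$ is the source of the first transition of the attempt, and later tests use the target of the transition just read. We take for $Q$ the configurations that arise on arbitrary sequences of transitions, so $|Q|=O(n^8)$.

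Call an iteration of the innermost loop a \emph{trip}, and an iteration of the outermost loop a \emph{round}. An attempt has at most $n^3$ trips, each of fewer than $2n$ transitions. So, from any monitor state, the running attempt ends within $L=2n^4$ transitions. All later attempts start from the first line of the algorithm, and we consider only those.

\emph{Invariant.} Fix a strategy $\sigma$ of a coalition that plays alone. Let $next(u)$ be the image of the unique move permitted at $u$. Consider an attempt that starts in $r$ along an outcome of $\sigma$, and put $R_0=\{r\}$ and $R_{d+1}=\bigcup_{u\in R_d}next(u)$. We claim that $c=|R_d|$ whenever round $d$ is entered, and that the play visits all of $R_d$ during this round if the round is completed.

Initially $c=1=|R_0|$. Suppose that round $d$ is entered with $c=|R_d|$ and is completed. Every trip starts in $r$, so its state $u$ belongs to $R_d$. For each $v$, the $c$ trips have strictly increasing values of $u$, and therefore enumerate $R_d$. On each trip $\img(u,a)=next(u)$. Hence $found$ is true after these trips iff $v\in R_{d+1}$. The round ends with $c'=|R_{d+1}|$, which proves the claim.

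\emph{Condition (a).} By the invariant, a successful attempt visits all of $R_0\cup\dots\cup R_{n-1}$. This is the set of states reachable from $r$ under $\sigma$, and it is a trap. An accepted outcome $\pi$ has a successful attempt that starts after the last visit to a state outside $\Inf(\pi)$. So $\Inf(\pi)$ contains a trap.

\emph{Condition (b).} Under $\sigma$ the play is a finite Markov chain, so it almost surely enters a bottom strongly connected component. Let an attempt start at a state $r$ of this component. Consider the following continuation. For each $d$, each $v$, and each $u\in R_d$ in increasing order, go from $r$ to $u$ in exactly $d$ steps, take any permitted transition from $u$, and return to $r$ by a shortest path. The return path exists, has at most $n-1$ transitions, and meets $r$ only at its end. By the invariant, the continuation has the right number of trips for each $d$ and $v$, so the attempt succeeds.

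Let $p>0$ be the least transition probability. The continuation has length at most $L$. Thus, whatever has happened before, each attempt that starts in the component succeeds with probability at least $p^L$. Almost surely, infinitely many attempts succeed. Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

\paragraph{Complexity considerations}
The model $M\otimes D_{count}$ has $O(n^9)$ states and can be built in polynomial time. The coalition has exactly the same uniform strategies as in $M$, so a model checker that enumerates them has no more candidates to examine. The theorem is about what one unconditional constraint can express concisely. It is not meant as a faster algorithm for almost-sure model checking, which can be done directly~\cite{BJMM23}.

\section{Opponents and Memory}\label{sec:opponents}

\paragraph{Monitors and monotone networks}
An opponent may change its action between two visits to a state, which breaks the invariant of Algorithm~\ref{algo:attempt}. To see that no other small monitor works, we characterise the least size $\cost(M,\Gamma)$ of a monitor, deterministic or not, that is faithful for $\Gamma$.

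A \emph{network} is a directed multigraph with a source and a sink, in which each edge is either unlabelled or labelled by a pair $(s,a_\Gamma)$ of a state and a tuple of actions of $\Gamma$. It \emph{accepts} a set of such pairs if some path from the source to the sink has all its labels in the set. These are monotone switching-and-rectifier networks, a standard model of nondeterministic space~\cite{Razborov91}.

For $P\subseteq S$, let $\sigma|_P=\{(s,\sigma(s))\mid s\in P\}$. A network \emph{detects traps} if, for all strategies $\sigma$ of $\Gamma$ and all $P$, it accepts $\sigma|_P$ iff $P$ contains a trap of $\sigma$. Let $\net(M,\Gamma)$ be the least number of nodes of such a network. When $\Gamma=\emptyset$, we identify labels with states and $\sigma|_P$ with $P$.

\begin{theorem}\label{thm:net}
For every arena $M$ with $n$ states and every coalition $\Gamma$,
\[
\cost(M,\Gamma)\le\net(M,\Gamma)+1
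\qquad\text{and}\qquad
\net(M,\Gamma)\le4n^2\cost(M,\Gamma)^3 .
\]
The first bound is achieved by a monitor with one constraint.
\end{theorem}

\begin{proof}
Take a network that detects traps. Its source and sink differ, since it rejects the empty set. Delete the edges that leave the sink, and let $Q$ be the set of nodes. On a transition $(s,a,s')$, the monitor may go to the source, stay where it is unless it is at the sink, follow an unlabelled edge, or follow an edge labelled $(s,a_\Gamma)$ with $a_\Gamma\sqsubseteq a$. Its only constraint is $\{\text{sink}\}$.

Let $\pi$ be an outcome of $\sigma$. An accepting run passes through the source between any two visits to the sink. Take a sufficiently late visit to the sink. The part of the run since the last visit to the source traces a path of the network with labels in $\sigma|_{\Inf(\pi)}$. Conversely, if there is such a path from the source to the sink, the monitor can go to the source and follow it again and again, waiting before each labelled edge until its label is played. Hence $\pi$ is accepted, from any $q$, iff $\Inf(\pi)$ contains a trap of $\sigma$. Lemmas~\ref{lem:ec} and~\ref{lem:criterion} give faithfulness.

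For the second bound, let $D$ be a faithful monitor of size $c$. Write its constraints as $f_1,\dots,f_k$, using the single constraint $Q$ if there are none, so that $1\le k\le c$. A set $P$ contains a trap of $\sigma$ iff, from some state, $\sigma$ does not enforce $\Diamond(S\setminus P)$ almost surely. Indeed, a response can keep the play inside a trap, and the converse follows from Lemma~\ref{lem:ec}. By faithfulness, this holds iff some outcome that stays in $P$ is accepted from some $q$. Since the product is finite, we obtain:
\begin{quote}
$(*)$\quad $P$ contains a trap of $\sigma$ iff $M\otimes D$ has a nonempty closed walk that meets every $S\times f_i$ and uses only transitions $(s,q)\xrightarrow{a}(s',q')$ with $s\in P$ and $\sigma(s)\sqsubseteq a$.
\end{quote}
We build a network that looks for such a walk. Besides the source and the sink, its nodes are the triples $(z,y,i)$ with $z,y\in S\times Q$ and $0\le i\le k$. Unlabelled edges lead from the source to each $(z,z,0)$, and from each $(z,z,k)$ to the sink. Each product transition $y=(s,q)\xrightarrow{a}(s',q')=y'$ gives edges from $(z,y,i)$ to $(z,y',i')$, labelled by $s$ and the $\Gamma$-part of $a$. Here $i'=i+1$ if $i<k$ and $q'\in f_{i+1}$, and $i'=i$ otherwise.

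A path from the source to the sink with labels in $\sigma|_P$ gives a walk as in $(*)$. Conversely, going $k$ times around such a walk gives such a path. So the network detects traps, and it has $(n|Q|)^2(k+1)+2\le4n^2c^3$ nodes.
\end{proof}

\paragraph{The cost of one opponent}
The lower bounds already hold for one agent and the empty coalition, so that this agent is the opponent. There is then only one strategy, and faithfulness concerns the truth of CTL formulae. The reason for the blow-up is that a trap must contain \emph{some} successor chosen by the opponent but \emph{every} successor chosen by the dealer. Together, the two can evaluate any monotone circuit.

We use the separation of Raz and McKenzie~\cite{RM99}, in the form given by G\"o\"os and Pitassi~\cite[Corollary~6]{GP18}: \emph{for infinitely many $N$ there is a Boolean function of $N$ variables that has monotone circuits of size $N^{O(1)}$, while each of its monotone circuits has depth $\Omega(\sqrt N)$.} Circuits here have AND and OR gates of fan-in two.

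\begin{theorem}\label{thm:opponent}
\leavevmode
\begin{enumerate}
\item[(i)] For every arena $M$ with $n$ states and every $\Gamma$, $\cost(M,\Gamma)=O(n2^n)$. Moreover, $\cost(M,\emptyset)=O(2^{n/2})$.
\item[(ii)] For every $n\ge3$ there is an arena $M$ with $n$ states and one agent, possibly with exponentially many actions, such that $\cost(M,\emptyset)=\Omega(2^{n/2}/n^{3/2})$.
\item[(iii)] There is $\varepsilon>0$ such that, for infinitely many $n$, some arena $M$ with $n$ states, one agent, two actions and images of size at most two has $\cost(M,\emptyset)\ge2^{n^\varepsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:net}, it suffices to give networks. For each nonempty $R=\{s_1,\dots,s_t\}\subseteq S$, join the source to the sink by a separate chain of $t$ links. Link $i$ has an edge labelled $(s_i,a_\Gamma)$ for each $a_\Gamma$ that can be completed to a move at $s_i$ with image in $R$. This chain can be crossed with labels in $\sigma|_P$ iff $R\subseteq P$ and $R$ is a trap of $\sigma$. The network has $O(n2^n)$ nodes.

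For $\Gamma=\emptyset$, split $S$ into halves $S'$ and $S''$. Take a left node for each $A\subseteq S'$ and a right node for each $B\subseteq S''$. The source is the left empty set and the sink is the right empty set. Add the edges $A\to A\cup\{s\}$ on the left and $B\cup\{s\}\to B$ on the right, labelled $s$. Add an unlabelled edge from $A$ to $B$ whenever $A\cup B$ contains a trap. This network detects traps and has $O(2^{n/2})$ nodes.

(ii) Let $S=\{0,\dots,n-1\}$, $t=\lfloor(n-1)/2\rfloor$ and $b=\binom{n-1}{t}\ge2^{n-1}/n$. For each nonempty family $\mathcal A$ of $t$-element subsets of $S\setminus\{0\}$, define an arena $M_{\mathcal A}$. In state $0$ the agent picks some $A\in\mathcal A$, and the image of this move is $A$. Every other state has one move, with image $\{0\}$. For a $t$-element set $A\subseteq S\setminus\{0\}$, the set $A\cup\{0\}$ contains a trap iff $A\in\mathcal A$.

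Suppose that each of these $2^b-1$ arenas has a faithful monitor of size at most $c$. By $(*)$, the family $\mathcal A$ can be recovered from the constraints and the directed graph of the product, with the actions erased. There are at most $c^2$ choices for $|Q|$ and $|F|$, at most $2^{n^2c^2}$ for the graph, and at most $2^{c^2}$ for the constraints. Therefore $2^b-1\le2^{(n^2+2)c^2}$, and $c=\Omega(2^{n/2}/n^{3/2})$.

(iii) Let $h$ be the function of $N$ variables from the cited result. Take a monotone circuit for $h$ without constants, with $n$ nodes in all, where $N\le n\le N^{O(1)}$. The states of $M$ are the nodes of the circuit. At an OR gate, the agent chooses which of the two arguments to move to. At an AND gate there is one move, whose image consists of both arguments. At an input there is one move, leading to the output gate.

For a set $x$ of inputs, viewed as an assignment, let $P_x$ consist of $x$ and all gates. We claim that $P_x$ contains a trap iff $h(x)=1$. If $h(x)=1$, the nodes that evaluate to $1$ form a trap inside $P_x$. Conversely, let $R\subseteq P_x$ be a trap. Its inputs belong to $x$, each of its OR gates has an argument in $R$, and each of its AND gates has both arguments in $R$. By induction on depth, all nodes of $R$ evaluate to $1$. Following arguments from any node of $R$ leads to an input in $R$, so the output gate is in $R$ as well. Hence $h(x)=1$.

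Take a network with $w=\net(M,\emptyset)$ nodes that detects traps, and make every edge labelled by a gate unlabelled. The result accepts $x$ iff $h(x)=1$. Each entry of its reflexive adjacency matrix is a constant or an OR of at most $N$ variables. Squaring this Boolean matrix $\lceil\log_2w\rceil$ times and eliminating constants gives a monotone circuit for $h$ of depth $O(\log N+\log^2w)$. Thus $w\ge2^{\Omega(N^{1/4})}$. By Theorem~\ref{thm:net}, $\cost(M,\emptyset)\ge(w/4n^2)^{1/3}$. Since $n\le N^{O(1)}$, this is at least $2^{n^\varepsilon}$ for some fixed $\varepsilon>0$ and all large $N$ in the family.
\end{proof}

\begin{remark}
The lower bounds persist for a single reachability goal. Add an absorbing state $\win$ and a fully informed player who, in each state, either continues as in $M$ or quits to $\win$. Keep the old agent as the opponent. (To fit the format of arenas, give it one local state, and let its formerly disabled actions duplicate enabled ones.) A set $P$ contains a trap of $M$ iff the strategy that continues exactly on $P$ fails, from some state, to enforce $\Diamond\{\win\}$ almost surely. So a monitor that is faithful for the player and this one goal satisfies $(*)$ on the continuing transitions. That is the only property of the monitor used in (ii) and (iii).
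\end{remark}

\paragraph{Strategies with memory}
Memory that is part of the local states is covered by the results above, since the monitor sees it. Suppose instead that a strategy is a finite transducer with at most $m$ states, which are not part of the arena. Faithfulness is defined as before, with these strategies in place of memoryless ones. Such a strategy can wait for a short pattern that a fair dealer never has to produce.

Let $M_{coin}$ have one fully informed agent and the states $0$, $1$ and $\win$, the last of which is absorbing. In $0$ and $1$, the action $go$ has image $\{0,1\}$ and the action $stop$ has image $\{\win\}$.

\begin{theorem}\label{thm:memory}
Every monitor for $M_{coin}$ that is faithful for the agent's strategies with at most $m$ memory states has size at least $2^{m/2-1}$. In particular, no monitor for $M_{coin}$ is faithful for all finite-memory strategies.
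\end{theorem}

\begin{proof}
Let the monitor have size $c$. The strategy that always plays $go$ has an accepted outcome from $0$. So the $go$-transitions on $\{0,1\}\times Q$ have a strongly connected component that contains a cycle and meets every constraint. Joining one state of each constraint by shortest paths gives a nonempty closed walk that meets every constraint and has length $\ell\le2|Q|\max(1,|F|)\le2c^2$. Let $(s,q)$ be its first state, and let $x\in\{0,1\}^\ell$ be its sequence of arena states.

The word $x^\omega$ has at most $\ell$ factors of each length. Suppose that $2^{m-1}>2c^2$. Then some $y\in\{0,1\}^{m-1}$ is not a factor of $x^\omega$. Consider the strategy that plays $go$ until it has seen $y$, and then plays $stop$. It needs $m$ memory states, one for each prefix of $y$, and it reaches $\win$ almost surely from $s$. But $x^\omega$ is one of its outcomes, is accepted from $q$, and avoids $\win$. This contradicts faithfulness.
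\end{proof}

\section{Conclusion}\label{sec:conclusion}

The fair dealer of~\cite{BPQR13} exists in every finite game: for memoryless strategies and ATL goals, unconditional constraints can always take the place of chance. Placed directly on moves, they may have to number $n!$. When the coalition plays alone, one constraint on a polynomial deterministic monitor is enough. An opponent or private memory can make the monitor exponential.

Two quantitative questions remain. We have not tried to optimise the exponent in Theorem~\ref{thm:counting}. For the empty coalition the worst-case cost is $2^{n/2}$ up to polynomial factors, but for arbitrary coalitions Theorem~\ref{thm:opponent} leaves the base of the exponential between $\sqrt2$ and $2$.

\end{document}
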